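# Projections onto Nonconvex Bregman–Apollonius Sets in Subgradient-like Extragradient Methods: A Square-Root Criterion and a Hyperbolic Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subgradient-like extragradient algorithm of Ceng et al. ends each iteration with a projection under the constraint $D(y,v_n)\le(1+\bar\theta_n)D(y,w_n)$, where $D$ is a Bregman distance. This constraint was treated as convex, but it describes the exterior of a Bregman ball. We study what the nonconvex projection does. Let $\vartheta_n\le\bar\theta_n$ be asymptotic constants of the mapping that produces $v_n$, with $\{\bar\theta_n\}$ positive and bounded. We keep the original hypotheses of asymptotic regularity along the iterates and weak sequential continuity of the duality mapping. In $p$-uniformly convex, $r$-uniformly smooth spaces, a well-defined form of the algorithm converges weakly if $\sum(\vartheta_n/\bar\theta_n)^{1-1/r}<\infty$. In Hilbert spaces of dimension at least three, with $p=2$ and $\vartheta_n$ positive and nonincreasing, the condition $\sum\sqrt{\vartheta_n/\bar\theta_n}<\infty$ is necessary and sufficient for convergence on all problems. In particular, the original weak convergence theorem fails for every positive null sequence $\{\bar\theta_n\}$. We also show that a projection of hyperbolic type, with one additional scalar variable, restores convergence whenever $\bar\theta_n\to0$.

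**Keywords:** subgradient-like extragradient method; variational inequality problem; Bregman relatively asymptotically nonexpansive mapping; nonconvex projection; hidden convexity; hyperbolic projection

**MSC:** 47H09; 47J25; 65K15; 90C26

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a uniformly smooth and $p$-uniformly convex real Banach space $E$, where $p\ge2$. Put $f=\|\cdot\|^p/p$, let $J=\nabla f$ be the duality mapping, and write
$$D(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle .$$
For $A:E\to E^*$, the variational inequality problem asks for $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. Its solution set is $\mathrm{VI}(C,A)$.

A mapping $S:C\to C$ with $\mathrm{Fix}(S)\ne\emptyset$ is *Bregman relatively asymptotically nonexpansive*, with constants $0\le\theta_n\to0$, if
$$D(z,S^nx)\le(1+\theta_n)D(z,x)\quad\forall z\in\mathrm{Fix}(S),\ x\in C,\ n\ge1,\tag{1.1}$$
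and if $y_k\rightharpoonup y$ and $y_k-Sy_k\to0$ together imply $y\in\mathrm{Fix}(S)$.

Many descendants of Korpelevich's extragradient method [2] find a half-space containing the solutions and project onto it. Examples are the methods of Solodov and Svaiter [3], Reich et al. [4] and, in Banach spaces, Eskandani et al. [5]. The factor $1+\theta_n$ in (1.1) obstructs a similar treatment of fixed points. The classical weak convergence theorems of Schu [6] and Tan and Xu [7] absorb such factors by assuming summable constants. Kim and Xu turned the factor into an additive error.

**Algorithm 1.1** (see [8]). Let $C$ be a bounded closed convex subset of a Hilbert space, and let $S^n$ be $k_n$-Lipschitz with $k_n\to1$. Put $v_n=\alpha_nx_n+(1-\alpha_n)S^nx_n$. Let $x_{n+1}$ be the projection of $x_0$ onto the set of $y\in C$ with $\langle x_n-y,x_0-x_n\rangle\ge0$ and
$$\|y-v_n\|^2\le\|y-x_n\|^2+(1-\alpha_n)(k_n^2-1)(\operatorname{diam}C)^2 .$$

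This set is convex, but it requires an a priori bound. See [9] for relatively asymptotically nonexpansive mappings. Guan et al. [10] kept the multiplicative inequality, noted its nonconvexity, and passed to the closed convex hull of a bounded part of the resulting set. Ceng et al. [1] use the multiplicative inequality directly.

**Algorithm 1.2** (see [1, Algorithm 3.1, Step 4]). Given $w_n\in C$ and a closed convex set $\bar C_n\subset C$ containing the solutions, put $v_n=J^{-1}(\alpha_nJw_n+(1-\alpha_n)JS_2^nw_n)$. Let $x_{n+1}$ minimize $D(\cdot,w_n)$ over $\bar C_n\cap Q(v_n,w_n,\bar\theta_n)$, where $\bar\theta_n$ are constants of $S_2$ and
$$Q(v,w,\theta)=\{y\in E:D(y,v)\le(1+\theta)D(y,w)\}.\tag{1.2}$$

This step needs no bound on the solutions, and [1, Theorem 3.1] asserts weak convergence of bounded runs without summability of $\{\bar\theta_n\}$. The argument there treats the feasible set as convex; see the proof of Lemma 3.2 and inequality (3.14) in [1]. However, $D(\cdot,v)-D(\cdot,w)$ is affine. Hence, for $\theta>0$ and $v\neq w$, the *complement* of (1.2) is a bounded open convex set containing $w$. In Euclidean space it is a ball of Apollonius. The convex hull of (1.2) is all of $E$.

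This article asks when projection onto such sets gives a convergent method. We distinguish the constants $\vartheta_n$ of $S_2$ from the numbers $\bar\theta_n\ge\vartheta_n$ used in (1.2). Our convergence statements assume conditions (C1)–(C3) and (3.1) below, summable constants for the other mapping $S_1$, and weak sequential continuity of $J$. They do not assume bounded iterates.

* Unless the step is short, the nonconvex projection equals a projection onto a convex set. In $r$-uniformly smooth spaces this gives weak convergence when $\{\bar\theta_n\}$ is positive and bounded and $\sum(\vartheta_n/\bar\theta_n)^{1-1/r}<\infty$ (Theorem 3.1).
* For positive nonincreasing $\vartheta_n$, the condition $\sum\sqrt{\vartheta_n/\bar\theta_n}<\infty$ is necessary already in Euclidean $\mathbf R^3$ (Theorem 3.2). Thus no rate of decay justifies the choice $\bar\theta_n=\vartheta_n>0$. With this choice the iterates can even stay forever at a point that is not a solution (Example 4.1).
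* In Hilbert space, (1.2) is the part at infinity of a hyperbolic half-space. The corresponding projection extends to the Bregman distance $D$ and gives weak convergence whenever $\bar\theta_n\to0$ (Theorem 3.3).

To our knowledge, the iteration with exact nearest points in these nonconvex sets has not been analysed before. Two of our tools have precedents. A single step is a reverse convex program in the sense of Tuy [11], and Lemma 3.1 is a hidden convexity statement in the spirit of [12]. Lemma 3.6 combines the lifting of Bregman spheres to hyperplanes [13] with a Pythagorean inequality of the kind known for logarithmic divergences [14, 15].

Section 2 collects the preliminary facts, and Section 3 contains the main theorems. Section 4 gives examples and explains how to compute the new step.

## 2. Preliminaries

We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. In Hilbert spaces we always take $p=2$, so that $D(y,x)=\frac12\|y-x\|^2$, and $P_K$ denotes the metric projection.

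The following facts are standard; see [16] and [17, Chapter 2]. The mapping $J$ is bijective, $\|Jx\|=\|x\|^{p-1}$, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. For some $c_0>0$,
$$c_0\|y-x\|^p\le D(y,x)\le\langle Jy-Jx,y-x\rangle .\tag{2.1}$$
The three-point identity reads
$$D(z,w)=D(z,x)+D(x,w)+\langle Jx-Jw,z-x\rangle .\tag{2.2}$$
On a nonempty closed convex set $K$, the function $D(\cdot,w)$ has a unique minimizer $x=\Pi_Kw$, and
$$\langle Jw-Jx,y-x\rangle\le0,\qquad D(y,x)+D(x,w)\le D(y,w)\quad\forall y\in K.\tag{2.3}$$
If $Jm=\beta Jx+(1-\beta)Ju$, then (2.2) gives
$$D(z,m)=\beta D(z,x)+(1-\beta)D(z,u)-\beta D(m,x)-(1-\beta)D(m,u).\tag{2.4}$$
If $E$ is $r$-uniformly smooth, where $1<r\le2$, then for some $c_1>0$,
$$D(y,x)\le c_1R^{p-r}\|y-x\|^r\quad\text{whenever }\|x\|,\|y\|\le R.\tag{2.5}$$

**Lemma 2.1** (cf. [18]). If nonnegative sequences satisfy $a_{n+1}\le(1+\delta_n)a_n-b_n$ and $\sum\delta_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.

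**Lemma 2.2** (cf. [1]).

(i) Let $J$ be weakly sequentially continuous and $\Omega\neq\emptyset$. If $D(z,x_n)$ converges for each $z\in\Omega$ and $\omega_w(x_n)\subset\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.

(ii) Let $S$ be uniformly continuous and Bregman relatively asymptotically nonexpansive. If $y_n-S^ny_n\to0$ and $S^{n+1}y_n-S^ny_n\to0$, then $\omega_w(y_n)\subset\mathrm{Fix}(S)$.

**Proof.** (i) The sequence is bounded by (2.1). If $z,z'$ are weak cluster points, then $\langle Jx_n,z-z'\rangle$ converges. Hence $\langle Jz-Jz',z-z'\rangle=0$, and so $z=z'$.

(ii) Uniform continuity gives $Sy_n-S^{n+1}y_n\to0$. Therefore $y_n-Sy_n\to0$. ∎

Call $A:E\to E^*$ *admissible* if it has the following three properties:

* it is uniformly continuous on bounded sets;
* it is pseudomonotone on $E$, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
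* $\|Ax\|\le\liminf\|Ax_k\|$ whenever $x_k\in C$ and $x_k\rightharpoonup x$.

Fix $\mu>0$, $\lambda\in(0,1/\mu)$ and $l\in(0,1)$. For $x\in C$, put $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$. Let $\tau$ be the largest of $1,l,l^2,\dots$ for which $t=x-\tau(x-y)$ satisfies
$$\langle Ax-At,x-y\rangle\le\tfrac\mu2D(x,y).\tag{2.6}$$
Such a $\tau$ exists by continuity. Define
$$K_A(x)=\Big\{u\in C:\langle At,u-x\rangle+\frac{\tau}{2\lambda}D(x,y)\le0\Big\}.$$
The next lemma summarizes arguments from [1, 5].

**Lemma 2.3.** Let $A$ be admissible. Then $\mathrm{VI}(C,A)\subset K_A(x)$ for every $x\in C$. If $x_k\in C$, $x_k\rightharpoonup\bar x$ and $\operatorname{dist}(x_k,K_A(x_k))\to0$, then $\bar x\in\mathrm{VI}(C,A)$.

**Proof.** By (2.3) and (2.1), $\lambda\langle Ax,x-y\rangle\ge D(x,y)$. Thus (2.6) gives $\langle At,x-y\rangle\ge D(x,y)/(2\lambda)$. For $z\in\mathrm{VI}(C,A)$, pseudomonotonicity gives $\langle At,z-t\rangle\le0$. Hence $\langle At,z-x\rangle\le-\tau D(x,y)/(2\lambda)$, which is the first assertion.

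For the second, the sequences $\{Ax_k\}$, $\{y_k\}$ and $\{At_k\}$ are bounded, and
$$\tau_kD(x_k,y_k)\le2\lambda\|At_k\|\operatorname{dist}(x_k,K_A(x_k))\to0 .$$
If $D(x_k,y_k)$ stayed away from zero along a subsequence, then $\tau_k\to0$ along it. The failure of (2.6) at $\tau_k/l$ would then contradict uniform continuity. So $x_k-y_k\to0$, and (2.3) yields $\liminf\langle Ax_k,u-x_k\rangle\ge0$ for every $u\in C$.

We may assume $A\bar x\ne0$, so that $\liminf\|Ax_k\|>0$. For each $u\in C$ there are then $u_k\to u$ with $\langle Ax_k,u_k-x_k\rangle\ge0$ for large $k$. Pseudomonotonicity and passage to the limit give $\langle Au,u-\bar x\rangle\ge0$. Replace $u$ by $\bar x+s(u-\bar x)$, divide by $s$, and let $s\downarrow0$. ∎

**Lemma 2.4.** In a Hilbert space, let $\nu\neq0$, $C+\mathbf R\nu=C$, and $A=I-P_{\{\langle\nu,\cdot\rangle\le0\}}$. There is $\gamma\in(0,1)$, depending only on $\mu,\lambda,l$, such that
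$$K_A(x)=\{u\in C:\langle\nu,u\rangle\le(1-\gamma)\langle\nu,x\rangle\}\quad\text{whenever }x\in C,\ \langle\nu,x\rangle>0 .$$

**Proof.** Normalize $\|\nu\|=1$ and put $b=\langle\nu,x\rangle$. Then $y=x-\lambda b\nu$, and (2.6) reads $\min\{1,\tau\lambda\}\le\mu\lambda/4$. So $\tau$ is independent of $x$, and $\tau\lambda<1/4$. Since $At=(1-\tau\lambda)b\nu$, the formula holds with $\gamma=\tau\lambda/(4-4\tau\lambda)$. ∎

The operator in Lemma 2.4 is monotone, Lipschitz and weakly continuous, so it is admissible.

## 3. Main Results

We work under the following conditions.

(C1) $S_1,S_2:C\to C$ are uniformly continuous and Bregman relatively asymptotically nonexpansive, with constants $\{\theta_n\}$ and $\{\vartheta_n\}$, respectively.

(C2) $A_1,A_2:E\to E^*$ are admissible.

(C3) $\Omega=\bigcap_{i=1}^2\big(\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(S_i)\big)\neq\emptyset$.

Write $K_i=K_{A_i}$, with line search parameters $\mu_i,\lambda_i,l_i$. A *nearest point* to $w$ in a set means a minimizer of $D(\cdot,w)$ on that set.

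**Algorithm 3.1. Initialization:** Take $x_0,x_1\in C$ and $a\in(0,\frac12]$. Choose $\alpha_n,\beta_n\in[a,1-a]$, numbers $\ell_n>0$ with $\sum\ell_n<\infty$, and numbers $\bar\theta_n>0$ with $\bar\theta_n\ge\vartheta_n$.

**Iterations:**

*Step 1.* Put $u_n=S_1^nx_n$. Choose $\epsilon_n\ge0$ with $\epsilon_n\|J(u_n+x_n-x_{n-1})-Ju_n\|\le\ell_n$, and define
$$Jg_n=(1-\epsilon_n)Ju_n+\epsilon_nJ(u_n+x_n-x_{n-1}),\qquad J\hat s_n=\beta_nJx_n+(1-\beta_n)Jg_n .$$

*Step 2.* Put $s_n=\Pi_C\hat s_n$ and $w_n=\Pi_{K_1(s_n)}s_n$.

*Step 3.* Put $\bar C_n=K_2(w_n)$ and $v_n=J^{-1}(\alpha_nJw_n+(1-\alpha_n)JS_2^nw_n)$.

*Step 4.* Put $Q_n=Q(v_n,w_n,\bar\theta_n)$. Let $x_{n+1}$ be any nearest point to $w_n$ in $\bar C_n\cap Q_n$. If there is none, put $x_{n+1}=w_n$.

This is [1, Algorithm 3.1] with $\bar\theta_n$ regarded as a parameter and with two adjustments. We project $\hat s_n$ onto $C$, since Lemma 2.3 needs a point of $C$. We also provide for missing or multiple nearest points (see Example 4.2). Neither adjustment is ever used in Theorem 3.2 or Example 4.1.

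As in [1], we identify cluster points under the hypothesis
$$S_1^{n+1}x_n-S_1^nx_n\to0,\qquad S_2^{n+1}w_n-S_2^nw_n\to0.\tag{3.1}$$
Throughout, $\kappa_n=\vartheta_n/\bar\theta_n\in[0,1]$.

In the next two lemmas, $K$ is closed and convex, $\theta>0$, $Q=Q(v,w,\theta)$, and
$$L(y)=D(y,v)-D(y,w),\qquad d=\inf_{y\in K\cap Q}D(y,w).$$
Thus $L$ is continuous and affine, and $Q=\{L\le\theta D(\cdot,w)\}$.

**Lemma 3.1.** Suppose that some $z\in K\cap Q$ satisfies $L(z)<\theta d$. Then $w$ has exactly one nearest point in $K\cap Q$. It is $\Pi_{K'}w$, where $K'=K\cap\{L\le\theta d\}$ is a closed convex set containing $z$.

**Proof.** We first show that $D(\cdot,w)\ge d$ on $K'$. Suppose that $y\in K'$ and $D(y,w)<d$. Since $D(z,w)\ge d$, the segment from $y$ to $z$ has a first point $y'$ with $D(y',w)=d$. As $y'\ne y$, we have $L(y')<\theta d=\theta D(y',w)$. The points of the segment just before $y'$ therefore lie in $K\cap Q$ and satisfy $D(\cdot,w)<d$. This is impossible.

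Now let $x$ be a weak cluster point of a minimizing sequence in $K\cap Q$. Then $x\in K'$ and $D(x,w)\le d$. By the first part, $D(x,w)=d$ and $x=\Pi_{K'}w$. Also $L(x)\le\theta d=\theta D(x,w)$, so $x\in Q$. Every nearest point in $K\cap Q$ lies in $K'$ and has value $d$, so it equals $x$. ∎

**Lemma 3.2.** Let $E$ be $r$-uniformly smooth. Let $z\in K$ satisfy $L(z)\le\kappa\theta D(z,w)$, where $0\le\kappa\le1$. Let $x$ be a nearest point to $w$ in $K\cap Q$, or $x=w$ if there is none. Then
$$D(z,x)+d\le D(z,w)+M\kappa^{1-1/r}\big(\|z\|^p+D(z,w)\big),$$
where $M$ depends only on $E$, $p$ and $r$.

**Proof.** Put $\Gamma=D(z,w)$, and note that $z\in Q$. If $d>\kappa\Gamma$, then Lemma 3.1 and (2.3) give $D(z,x)+d\le\Gamma$.

Otherwise $D(x,w)\le d\le\kappa\Gamma$. The case $\kappa=0$ is trivial, so let $\kappa>0$. By (2.1), both $\|z\|$ and $\|x\|$ are at most $R=\|z\|+2(\Gamma/c_0)^{1/p}$. Put $s=\kappa^{1/r}$ and $y=x+s(z-x)$. By (2.2) and (2.5),
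$$0\le D(y,w)\le2^rc_1\kappa R^p+\kappa\Gamma+s\langle Jx-Jw,z-x\rangle .$$
Using (2.2) again, we obtain
$$D(z,x)\le\Gamma+\langle Jw-Jx,z-x\rangle\le\Gamma+\kappa^{1-1/r}(2^rc_1R^p+\Gamma).$$
Since $d\le\kappa^{1-1/r}\Gamma$, the assertion follows. ∎

The next lemma concerns only Steps 1–3. Put $m_n=J^{-1}(\beta_nJx_n+(1-\beta_n)Ju_n)$ and
$$G_n=aD(m_n,x_n)+aD(m_n,u_n)+D(\hat s_n,m_n)+D(s_n,\hat s_n)+D(w_n,s_n).$$

**Lemma 3.3.** (i) Every $z\in\Omega$ lies in $\bar C_n$ and satisfies $D(z,v_n)\le(1+\vartheta_n)D(z,w_n)$. Moreover, for some $M_z$ independent of $n$,
$$D(z,w_n)\le D(z,x_n)-G_n+M_z(\theta_n+\ell_n)\big(1+D(z,x_n)\big).\tag{3.2}$$

(ii) Suppose that $\{x_n\}$ is bounded, $G_n\to0$, and (3.1) holds. If there are $y_n\in\bar C_n$ with $D(y_n,w_n)\to0$ and $D(y_n,v_n)\to0$, then $\omega_w(x_n)\subset\Omega$.

**Proof.** (i) The first two statements follow from Lemma 2.3, (2.4) and (1.1). Next, (2.2)–(2.4) give
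$$\begin{aligned}
D(z,m_n)&\le(1+\theta_n)D(z,x_n)-aD(m_n,x_n)-aD(m_n,u_n),\\
D(z,\hat s_n)&=D(z,m_n)-D(\hat s_n,m_n)+\langle J\hat s_n-Jm_n,\hat s_n-z\rangle,\\
D(z,w_n)&\le D(z,\hat s_n)-D(s_n,\hat s_n)-D(w_n,s_n).
\end{aligned}$$
We have $\|J\hat s_n-Jm_n\|\le\ell_n$, and hence $\|\hat s_n\|\le\|m_n\|+\ell_n^{1/(p-1)}$. By the first line and (2.1), $\|\hat s_n-z\|$ is at most a constant multiple of $1+D(z,x_n)$. Adding the three lines proves (3.2).

(ii) By (2.1), each of $u_n,s_n,w_n,y_n,v_n$ differs from $x_n$ by a null sequence. Also
$$JS_2^nw_n-Jw_n=\frac{Jv_n-Jw_n}{1-\alpha_n}\to0,$$
so $S_2^nw_n-w_n\to0$. Lemma 2.2(ii) shows that weak cluster points are fixed by $S_1$ and $S_2$. Since $w_n\in K_1(s_n)$ and $y_n\in K_2(w_n)$, Lemma 2.3 shows that they solve both variational inequalities. ∎

**Theorem 3.1.** Assume (C1)–(C3), and let $E$ be $r$-uniformly smooth. Suppose that $\sum\theta_n<\infty$, $\sup\bar\theta_n<\infty$ and
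$$\sum_{n=1}^\infty\Big(\frac{\vartheta_n}{\bar\theta_n}\Big)^{1-1/r}<\infty.\tag{3.3}$$
Then every sequence generated by Algorithm 3.1 is bounded. If (3.1) holds, then $\omega_w(x_n)\subset\Omega$. If, in addition, $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $\Omega$.

**Proof.** Fix $z\in\Omega$, and let $d_n$ be the infimum of $D(\cdot,w_n)$ over $\bar C_n\cap Q_n$. By Lemma 3.3(i), Lemma 3.2 applies with $\kappa=\kappa_n$. Together with (3.2), it gives a constant $M'$ such that
$$1+D(z,x_{n+1})\le\big(1+M'\kappa_n^{1-1/r}\big)\big(1+M'(\theta_n+\ell_n)\big)\big(1+D(z,x_n)\big)-G_n-d_n .$$
By Lemma 2.1, $D(z,x_n)$ converges and $\sum(G_n+d_n)<\infty$. In particular, $\{x_n\}$ is bounded.

Choose $y_n\in\bar C_n\cap Q_n$ with $D(y_n,w_n)\le d_n+1/n$. Then $D(y_n,v_n)\le(1+\bar\theta_n)D(y_n,w_n)\to0$. Lemmas 3.3(ii) and 2.2(i) complete the proof. ∎

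We turn to the necessity of (3.3) in Euclidean space. The first of two lemmas shows that a small change of $v$ can select a prescribed nearest point.

**Lemma 3.4.** Let $K\subset\mathbf R^3$ be closed and convex, $x\in K$ and $\theta>0$. Suppose that $v^0-w$ and $x-w$ are linearly independent, that $\langle v^0-w,y-x\rangle\le0$ for all $y\in K$, and that
$$\|x-v^0\|^2=(1+\theta)\|x-w\|^2 .$$
Then every neighbourhood of $v^0$ contains uncountably many $v$ for which $x$ is the only nearest point to $w$ in $K\cap Q(v,w,\theta)$.

**Proof.** The point $w$ lies inside the sphere with centre $x$ through $v^0$. For $\varepsilon>0$, let $v$ be the point where the ray from $w$ in the direction $v^0-w+\varepsilon(x-w)$ meets this sphere. These points are distinct and tend to $v^0$ as $\varepsilon\to0$. For each of them, $x\in Q(v,w,\theta)$.

Put $u=v-w$. If $y\in K\cap Q(v,w,\theta)$ and $\|y-w\|\le\|x-w\|$, then
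$$2\langle u,y-w\rangle\ge\|u\|^2-\theta\|y-w\|^2\ge\|u\|^2-\theta\|x-w\|^2=2\langle u,x-w\rangle .$$
Thus $\langle u,y-x\rangle\ge0$, which forces $\langle x-w,y-x\rangle\ge0$. Hence $\|y-w\|^2\ge\|x-w\|^2+\|y-x\|^2$, and $y=x$. ∎

The second lemma builds one mapping with prescribed values $S^nw_n$.

**Lemma 3.5.** Let $C\subset\mathbf R^3$ be closed and convex. Let $F\subset C$ be nonempty, compact and convex, and put $P=P_F$. Let $\{\vartheta_n\}$ be a positive nonincreasing null sequence. Let $w_n,t_n\in\operatorname{int}C\setminus F$, where the $w_n$ are distinct and no $t_n$ equals any $w_m$. Suppose that $\operatorname{dist}(w_n,F)\to0$, $t_n-w_n\to0$, and
$$\|t_n-z\|^2<(1+\vartheta_n)\|w_n-z\|^2,\qquad\|Pt_n-z\|<\|w_n-z\|\quad\forall z\in F.\tag{3.4}$$
Then there is a uniformly continuous, Bregman relatively asymptotically nonexpansive $S:C\to C$ with constants $\{\vartheta_n\}$ such that
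$$\mathrm{Fix}(S)=F,\qquad S^nw_n=t_n,\qquad\sup_{x\in C}\|S^{m+1}x-S^mx\|\to0 .$$

**Proof.** *Choice of tolerances.* Put $I_n=[t_n,Pt_n]$ and $F_n=[Pt_n,Pw_n]\subset F$. Recall that $\|Px-z\|<\|x-z\|$ for $x\notin F$ and $z\in F$. By this fact, (3.4) and convexity, the following hold for all $z\in F$:

(a) $\|y-z\|^2<(1+\vartheta_n)\|x-z\|^2$ if $x=w_n$ and $y\in I_n\cup F_n$, or if $x=t_n$ and $y\in I_n$;

(b) $\|y-z\|<\|x-z\|$ if $x=w_n$ and $y\in F_n$, or if $x=t_n$ and $y=Pt_n$.

By compactness, there is $\eta_n\in(0,1/n)$ such that (a) and (b) persist when $x$ and $y$ are each moved by at most $\eta_n$.

*Nodes and paths.* Put $y_{n,0}=w_n$ and $y_{n,n}=t_n$. For $0<k<n$, choose $y_{n,k}\in\operatorname{int}C\setminus F$ with $\|y_{n,k}-t_n\|<\eta_n$. Call the points $y_{n,k}$ with $0\le k<n$ *nodes*. We arrange that the nodes are distinct and differ from all $t_m$.

For $1\le k\le n$, choose a path $\pi_{n,k}:[0,1]\to C$ from $Pt_n$ to $y_{n,k}$. We require it to stay within $\eta_n$ of $I_n$ and to contain no node, except possibly its endpoint $y_{n,k}$. Such a path exists: slightly displacing the midpoint of the chord in a fixed perpendicular direction gives uncountably many broken lines that share only their endpoints.

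The nodes and paths with first index $n$ approach $F$ uniformly as $n\to\infty$, while each node has positive distance from $F$. We can therefore choose pairwise disjoint closed balls $U_{n,k}\subset C\setminus F$, centred at the nodes, as follows. The ball $U_{n,0}$ lies within $\eta_n$ of $w_n$ and meets no path. For $k\ge1$, the ball $U_{n,k}$ lies within $\eta_n$ of $t_n$ and meets no path other than $\pi_{n,k}$.

*The mapping.* Put $S=P$ outside the balls. On $U_{n,k}$, take a continuous function $\chi$ with values in $[0,1]$, equal to $1$ at the centre and to $0$ on the boundary. Define
$$Sx=\begin{cases}(1-2\chi(x))Px+2\chi(x)Pt_n,&\chi(x)\le\frac12,\\ \pi_{n,k+1}(2\chi(x)-1),&\chi(x)\ge\frac12.\end{cases}$$
Then $S-P$ is a sum of continuous functions with disjoint compact supports and with supremum norms tending to zero. Hence $S$ is uniformly continuous. Since $Sy_{n,k}=y_{n,k+1}$, we have $S^nw_n=t_n$.

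*The orbits.* If $x$ lies in no ball, then $S^mx=Px$ for all $m\ge1$, and (1.1) holds at $x$.

The set $S(U_{n,k})$ meets no ball except $U_{n,k+1}$, and it meets none if $k=n-1$. An orbit starting at $x\in U_{n,k}$ therefore reaches $F$ after at most $n+1$ steps and stays at that point. Note that $P$ is nonexpansive and $P(I_n)=\{Pt_n\}$. If $k\ge1$, all points $S^mx$ with $m\geq1$ lie within $\eta_n$ of $I_n$, and the terminal point lies within $\eta_n$ of $Pt_n$. If $k=0$, the same holds with $I_n\cup F_n$ and $F_n$, respectively.

For $m\le n$, property (a) and $\vartheta_n\le\vartheta_m$ now give
$$\|S^mx-z\|^2\le(1+\vartheta_m)\|x-z\|^2\quad\forall z\in F.$$
For $m>n$, this follows from (b).

Every orbit reaches $F$, so $\mathrm{Fix}(S)=F$. The condition on weak limits holds by continuity. Finally, for $m\ge1$, $S^{m+1}x\ne S^mx$ is possible only if $x\in U_{n,k}$ with $n\ge m$. In that case
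$$\|S^{m+1}x-S^mx\|\le\operatorname{diam}(I_n\cup F_n)+2\eta_n,$$
and the right side tends to zero as $n\to\infty$. ∎

**Theorem 3.2.** Let $\{\vartheta_n\}$ be a positive nonincreasing null sequence. Fix any parameter sequences and line search parameters for Algorithm 3.1 such that
$$\sum_{n=1}^\infty\sqrt{\vartheta_n/\bar\theta_n}=\infty .$$
Let $E=C=\mathbf R^3$ be Euclidean, $S_1=I$, $A_1=0$, $A_2x=\max\{\langle x,e_3\rangle,0\}e_3$ and $\epsilon_n=0$. Then there are a mapping $S_2$ and a starting point such that:

(i) conditions (C1)–(C3) and (3.1) hold;

(ii) the nearest point in Step 4 exists and is unique for every $n$;

(iii) $\{x_n\}$ is bounded, and its cluster points form a circle.

**Proof.** For these data, $w_n=x_n$. Let $F$ be the closed unit disc in the plane $e_3^\perp$. Take $\gamma$ from Lemma 2.4, and put $c=a\sqrt\gamma/2$ and $b_n=(1-\gamma)^{n-1}$. The spiral
$$\xi(\varphi)=(1+1/\varphi)(\cos\varphi,\sin\varphi),\qquad\varphi\ge1,$$
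is injective and $3$-Lipschitz.

Starting from $\varphi_1=1$, put $\rho_n=c\sqrt{\kappa_n}/\varphi_n$. Call $n$ *active* if $\gamma b_n\le\rho_n$, and *idle* otherwise. Define
$$\varphi_{n+1}=\begin{cases}\varphi_n+\rho_n/3,&n\text{ active},\\ \varphi_n,&n\text{ idle},\end{cases}\qquad x_n=(\xi(\varphi_n),b_n).$$

**Claim 1.** The sequence $\{x_n\}$ satisfies (iii), and $\operatorname{dist}(x_n,F)\to0$.

Suppose that $\{\varphi_n\}$ is bounded. Then $\sum\rho_n$ converges over the active indices. It also converges over the idle indices, where $\rho_n<\gamma b_n$. This contradicts $\sum\sqrt{\kappa_n}=\infty$. Thus $\varphi_n\to\infty$ and $\varphi_{n+1}-\varphi_n\to0$. The cluster set is therefore the boundary circle of the disc $F$.

**Claim 2.** There are points $v_n$ such that $x_{n+1}$ is the only nearest point to $x_n$ in $K_2(x_n)\cap Q(v_n,x_n,\bar\theta_n)$, and such that
$$w_n=x_n,\qquad t_n=x_n+\frac{v_n-x_n}{1-\alpha_n}$$
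satisfy the hypotheses of Lemma 3.5.

By Lemma 2.4, $K_2(x_n)=\{y:\langle y,e_3\rangle\le b_{n+1}\}$. Since $F$ is compact, (3.4) is an open condition on $t_n$.

Let $n$ be idle. Then $x_{n+1}$ is the projection of $x_n$ onto $K_2(x_n)$, and it lies in $Q(v_n,x_n,\bar\theta_n)$ for all $v_n$ near $x_n$. Also, (3.4) holds at $t_n^0=x_n$.

Let $n$ be active. Then $\|x_{n+1}-x_n\|^2\le2\rho_n^2$. Define $\delta_n>0$ by
$$\delta_n^2+2\delta_n\gamma b_n=\bar\theta_n\|x_{n+1}-x_n\|^2 .$$
The right side is at most $2c^2\vartheta_n/\varphi_n^2$. The point $v^0=x_n+\delta_ne_3$ satisfies the hypotheses of Lemma 3.4 with $w=x_n$ and $x=x_{n+1}$. Put $t_n^0=x_n+\delta_ne_3/(1-\alpha_n)$. For $z\in F$ we have $\|x_n-z\|\ge1/\varphi_n$, and so
$$\|t_n^0-z\|^2-\|x_n-z\|^2\le\frac{\delta_n^2+2\delta_n\gamma b_n}{a^2\gamma}\le\frac{\vartheta_n}{2\varphi_n^2}<\vartheta_n\|x_n-z\|^2 .$$
Moreover, $P_Ft_n^0=P_Fx_n$. Hence (3.4) holds at $t_n^0$.

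In both cases $t_n^0\notin F$, and there are uncountably many choices of $v_n$ that give the required nearest point and put $t_n$ as near to $t_n^0$ as we wish. Choose one for which (3.4) holds, $\|t_n-t_n^0\|<1/n$, and $t_n\notin F\cup\{x_m:m\ge1\}$. Since $t_n^0-x_n\to0$ and the $x_n$ are distinct, the claim follows.

Let $S_2$ be the mapping given by Lemma 3.5. Then $\Omega=F$, and (i) holds. By induction, Algorithm 3.1 started at $x_0=x_1$ produces exactly the points $v_n$ and $x_n$ above. This proves (ii) and (iii). ∎

**Corollary 3.1.** Let $E$ be a Hilbert space of dimension at least three. Let $\{\vartheta_n\}$ be a positive nonincreasing null sequence, and let $\{\bar\theta_n\}$ be bounded with $\bar\theta_n\ge\vartheta_n$. The following are equivalent:

(i) for all $C,A_i,S_i$ satisfying (C1)–(C3) with $\sum\theta_n<\infty$, every run of Algorithm 3.1 satisfying (3.1) converges weakly to a point of $\Omega$;

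(ii) the same holds for every such run that is bounded;

(iii) $\sum\sqrt{\vartheta_n/\bar\theta_n}<\infty$.

**Proof.** Theorem 3.1 with $r=2$ gives (iii)⇒(i), and (i)⇒(ii) is trivial. For (ii)⇒(iii), apply Theorem 3.2 in a three-dimensional subspace $C$ of $E$, with $A_2$ defined on $E$ by the same formula. ∎

**Remark 3.1.** Let $\{\bar\theta_n\}$ be any positive null sequence, and put $\vartheta_n=\min_{m\le n}\bar\theta_m$. Then $\kappa_n=1$ infinitely often, so Theorem 3.2 applies. The resulting mapping $S_2$ also has the constants $\{\bar\theta_n\}$. Hence [1, Theorem 3.1] fails for every such sequence. This does not affect [1, Theorem 3.2], whose algorithm does not use $Q_n$.

**Remark 3.2.** Increasing $\bar\theta_n$ makes (3.3) easier to satisfy. In the setting of Corollary 3.1, some bounded choice of $\{\bar\theta_n\}$ works for all problems if and only if $\sum\sqrt{\vartheta_n}<\infty$. In that case the constant choice $\bar\theta_n=\vartheta_1$ works.

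To cover all null sequences $\{\vartheta_n\}$, we now change the projection. For $\theta\ge0$, put
$$\widehat Q(v,w,\theta)=\big\{(y,s)\in E\times[0,\infty):D(y,v)+s\le(1+\theta)\big(D(y,w)+s\big)\big\}.$$
Its section at $s=0$ is $Q(v,w,\theta)$. For $s,\sigma>0$, put
$$\Delta\big((y,s),(w,\sigma)\big)=\frac{D(y,w)+s+\sigma}{2\sqrt{s\sigma}} .$$
Then $\Delta\ge1$, with equality only when the two pairs coincide.

In a Hilbert space, identify $(y,s)$ with the point $(y,\sqrt{2s})$ of the upper half-space. Then $\Delta$ is the hyperbolic cosine of the hyperbolic distance. For $\theta>0$ and $v\ne w$, the set $\widehat Q$ is the exterior of a hemisphere, which is a hyperbolic half-space.

**Lemma 3.6.** Let $K\subset E$ be closed and convex. Let $Z$ be a nonempty intersection of $K\times[0,\infty)$ with finitely many sets of the form $\widehat Q$. For $w\in E$ and $\sigma>0$, the function $\Delta(\cdot,(w,\sigma))$ has a unique minimizer $(x,\sigma')=\mathcal P_Z(w,\sigma)$ on $Z\cap\{s>0\}$. It satisfies
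$$\sigma'\ge\sigma+D(x,w),\tag{3.5}$$
$$\frac{D(z,x)+\sigma'}{\sqrt{\sigma'}}\le\frac{D(z,w)+\sigma}{\sqrt\sigma}\quad\text{whenever }(z,0)\in Z.\tag{3.6}$$

**Proof.** Use the coordinates $(y,T)$, where $T=f(y)+s$. For each fixed $u$, the function $D(y,u)+s$ is continuous and affine in $(y,T)$. So $Z$ is closed and convex in these coordinates, and $N=D(y,w)+s+\sigma$ is affine. The set $Z$ is also stable under increasing $s$.

The function $\sqrt s=\sqrt{T-f(y)}$ is concave. For $k>0$, the sets $Z\cap\{N\le k\sqrt s\}$ are therefore closed and convex. On them, $\sigma^2/k^2\le s\le k^2$ and $D(y,w)\le k^2$, so they are weakly compact. Hence $N/\sqrt s$ has a minimizer $(x,\sigma')$.

Put $N'=D(x,w)+\sigma'+\sigma$, and let $(y,s)\in Z$. Along the segment from the minimizer to this point, taken in the coordinates $(y,T)$, the initial derivative of $T-f(y)$ is $D(y,x)+s-\sigma'$. The initial derivative of $\log N-\frac12\log(T-f(y))$ is nonnegative. This gives
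$$D(y,w)+s+\sigma\ge\frac{N'}{2\sigma'}\big(D(y,x)+s+\sigma'\big).\tag{3.7}$$
For $s>0$, inequality (3.7) says that
$$\Delta\big((y,s),(w,\sigma)\big)\ge\Delta\big((y,s),(x,\sigma')\big)\,\Delta\big((x,\sigma'),(w,\sigma)\big),$$
which proves uniqueness. Taking $y=x$ and $s\to\infty$ in (3.7) gives $N'\le2\sigma'$, which is (3.5). Taking $(y,s)=(z,0)$ and using $N'\ge2\sqrt{\sigma\sigma'}$ gives (3.6). ∎

**Algorithm 3.2. Initialization:** As in Algorithm 3.1, together with any $\sigma_1>0$.

**Iterations:** Perform Steps 1–3 of Algorithm 3.1, and then:

*Step 4.* Put $Z_n=(\bar C_n\times[0,\infty))\cap\widehat Q(v_n,w_n,\bar\theta_n)$ and $(x_{n+1},\sigma_{n+1})=\mathcal P_{Z_n}(w_n,\sigma_n)$.

**Theorem 3.3.** Assume (C1)–(C3), $\sum\theta_n<\infty$ and $\bar\theta_n\to0$. Then Step 4 of Algorithm 3.2 always has a unique solution, and $\{x_n\}$ is bounded. If (3.1) holds, then $\omega_w(x_n)\subset\Omega$. If, in addition, $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $\Omega$.

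**Proof.** By Lemma 3.3(i), $\Omega\times\{0\}\subset Z_n$. So Lemma 3.6 applies, and $\{\sigma_n\}$ is nondecreasing. Fix $z\in\Omega$ and put
$$B_n=\frac{D(z,x_n)+\sigma_n}{\sqrt{\sigma_n}} .$$
By (3.6) and (3.2), with $M'=M_z\max\{1,1/\sigma_1\}$,
$$B_{n+1}\le\frac{D(z,w_n)+\sigma_n}{\sqrt{\sigma_n}}\le\big(1+M'(\theta_n+\ell_n)\big)B_n-\frac{G_n}{\sqrt{\sigma_n}} .$$
By Lemma 2.1, $\{B_n\}$ converges and $\sum G_n/\sqrt{\sigma_n}<\infty$. Since $\sqrt{\sigma_n}\le B_n$, the sequence $\{\sigma_n\}$ has a finite limit $\sigma_\infty$. Therefore $G_n\to0$, and $D(z,x_n)=B_n\sqrt{\sigma_n}-\sigma_n$ converges.

By (3.5), $\sum D(x_{n+1},w_n)<\infty$. Since $(x_{n+1},\sigma_{n+1})\in Z_n$,
$$D(x_{n+1},v_n)\le(1+\bar\theta_n)D(x_{n+1},w_n)+\bar\theta_n\sigma_\infty\to0 .$$
Apply Lemma 3.3(ii) with $y_n=x_{n+1}$, and then Lemma 2.2(i). ∎

Treating both mappings in this way also removes the summability of $\{\theta_n\}$.

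**Corollary 3.2.** Assume (C1)–(C3), and let $J$ be weakly sequentially continuous. Given $x_1\in C$ and $\sigma_1>0$, define $(x_{n+1},\sigma_{n+1})=\mathcal P_{Z_n}(x_n,\sigma_n)$, where
$$Z_n=\big((K_1(x_n)\cap K_2(x_n))\times[0,\infty)\big)\cap\widehat Q(S_1^nx_n,x_n,\theta_n)\cap\widehat Q(S_2^nx_n,x_n,\vartheta_n).$$
If $S_i^{n+1}x_n-S_i^nx_n\to0$ for $i=1,2$, then $\{x_n\}$ converges weakly to a point of $\Omega$.

**Proof.** Again $\Omega\times\{0\}\subset Z_n$, and now $\{B_n\}$ is nonincreasing. As above, $\{\sigma_n\}$ and $\{D(z,x_n)\}$ converge, $x_{n+1}-x_n\to0$, and $x_{n+1}-S_i^nx_n\to0$. Apply Lemmas 2.2 and 2.3. ∎

## 4. Implementability and Applicability

Step 4 of Algorithm 3.2 needs only convex projections and a scalar search. Put $L_n=D(\cdot,v_n)-D(\cdot,w_n)$ and $\eta=D(y,w_n)+s$. The constraint defining $\widehat Q$ becomes $L_n(y)\le\bar\theta_n\eta$. For fixed $\eta$, the best $y$ is therefore
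$$y(\eta)=\Pi_{\bar C_n\cap\{L_n\le\bar\theta_n\eta\}}\,w_n .$$
Let $\psi(\eta)=D(y(\eta),w_n)$, with value $+\infty$ if the set is empty. The function $\psi$ is convex. It remains to minimize the quasiconvex function
$$\eta\mapsto\frac{\eta+\sigma_n}{\sqrt{\eta-\psi(\eta)}}$$
on the interval where $\eta>\psi(\eta)$. Then $x_{n+1}=y(\eta)$ and $\sigma_{n+1}=\eta-\psi(\eta)$. The computed number $\eta$ takes the place of the a priori bound in Algorithm 1.1.

In Theorem 3.2, all cluster points are solutions. The next example shows that even this can fail when $\bar\theta_n=\vartheta_n$.

**Example 4.1.** Let $\bar\theta_n=\vartheta_n$ decrease strictly to zero, with $\vartheta_1\le1/64$, and let $\alpha_n=\beta_n=\frac12$. We construct data in Euclidean $\mathbf R^3$ for which $\Omega=\{0\}$ and Algorithm 3.1 stays at a nonzero point.

Take $\gamma$ from Lemma 2.4 and $C=\{x:x^{(3)}\ge0\}$. Put
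$$x^*=(2/\gamma,2,0),\qquad w^*=(2/\gamma,1,0),\qquad\nu=\big(\tfrac{1+\gamma}2,-1,0\big),\qquad b_n=4\sqrt{\vartheta_n}\le\tfrac12 .$$
Let $A_1=0$, $A_2=I-P_{\{\langle\nu,\cdot\rangle\le0\}}$ and $F=[0,w^*]$.

Define $g(0)=0$, $g(2b_n)=2b_{n+1}$ and $g=2b_1$ on $[2,\infty)$, and interpolate linearly. Then $g$ is uniformly continuous and nondecreasing, and $g(t)<t$ for $t>0$. The mapping
$$S_1x=\Big(x^{(1)},\,0,\,g\big(\|(x^{(2)},x^{(3)})\|\big)\Big)$$
satisfies (C1) with $\theta_n=0$. Its fixed points form the first coordinate axis, and $\|S_1^{n+1}x-S_1^nx\|\le2b_n$ for all $x$.

Suppose that $x_{n-1}=x_n=x^*$. Then $g_n=S_1^nx^*=(2/\gamma,0,2b_n)$ and $w_n=w^*+b_ne_3$. Since $\langle\nu,w_n\rangle=1/\gamma$ and $\langle\nu,x^*\rangle=1/\gamma-1$, Lemma 2.4 gives
$$\bar C_n=\{y\in C:\langle\nu,y\rangle\le\langle\nu,x^*\rangle\}.$$
Write $\vartheta=\vartheta_n$ and $b=b_n$. Let $\delta$ be the smaller root of
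$$2\delta b-\delta^2=\vartheta\big(1-b^2+\vartheta\|\nu\|^2\big).\tag{4.1}$$
As $\|\nu\|^2\le2$, the right side lies in $[\frac34\vartheta,\vartheta]$. Hence $0<\delta\le\vartheta/b=b/16$ and $\delta^2\le\vartheta/16$.

Put $v^0=w_n+\vartheta\nu-\delta e_3$. Equation (4.1) says that $\|x^*-v^0\|^2=(1+\vartheta)\|x^*-w_n\|^2$. The vector $v^0-w_n$ is an outer normal of $\bar C_n$ at $x^*$, and it is not parallel to $x^*-w_n$. So Lemma 3.4 applies.

Let $t^0=2v^0-w_n$. Its third coordinate $b-2\delta$ is positive. For $z=(1-s)w^*$ with $0\le s\le1$,
$$\begin{aligned}
\|t^0-z\|^2-\|w_n-z\|^2&=\frac{4\vartheta s}\gamma-4\delta b+4\delta^2+4\vartheta^2\|\nu\|^2\\
&\le\vartheta\Big(\frac{4s}\gamma-\frac54\Big)<\vartheta\,\frac{4s^2}{\gamma^2}\le\vartheta\|w_n-z\|^2 .
\end{aligned}$$
Also $P_Ft^0=w^*$, because $\langle t^0-w^*,w^*\rangle>0$. Thus (3.4) holds at $t^0$.

As in Claim 2 of Theorem 3.2, Lemma 3.4 gives points $v_n$ near $v^0$ such that $x^*$ is the only nearest point in Step 4 and Lemma 3.5 applies to $t_n=2v_n-w_n$. Let $S_2$ be the resulting mapping. Then (C1)–(C3) hold, $\Omega=\{0\}$, and (3.1) holds along any sequences.

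Started at $x_0=x_1=x^*$, Algorithm 3.1 gives $x_n=x^*$ for all $n$, whatever the $\epsilon_n$. On the same data, Algorithm 3.2 converges to $0$ by Theorem 3.3. If $\sum\sqrt{\vartheta_n}<\infty$, then so does Algorithm 3.1 with $\bar\theta_n$ replaced by $1$.

**Example 4.2.** A nearest point in $K\cap Q$ need not exist or be unique. In $\ell_2\times\mathbf R$, take $w=0$, $v=(0,-1)$ and $\theta=1$, so that
$$Q=\{(\zeta,s):1+2s\le\|\zeta\|^2+s^2\}.$$
For $K=\{s\ge0\}$, the nearest points are all $(\zeta,0)$ with $\|\zeta\|=1$.

Now let $K=\{(\zeta,s):s\ge0,\ \|\Lambda\zeta\|\le1+2s\}$, where $\Lambda e_i=(1+1/i)e_i$. This set contains none of those points. For each $s>0$, however, $((1+s)e_i,s)\in K\cap Q$ when $i$ is large. So the distance from $w$ to $K\cap Q$ equals $1$ and is not attained.

## 5. Conclusions

The projection onto a convex set with a Bregman–Apollonius ball removed has the usual descent property, except when the step is short. The accumulated effect of the short steps is controlled by the ratios $\vartheta_n/\bar\theta_n$. Under the hypotheses of Corollary 3.1, the exact condition for convergence in Hilbert space is $\sum\sqrt{\vartheta_n/\bar\theta_n}<\infty$. The hyperbolic projection satisfies an exact descent inequality and needs no condition on these ratios.

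Necessity has been proved here only in Hilbert spaces, and the counterexamples use uniformly continuous mappings that need not be Lipschitz. We have not determined whether the exponent $1-1/r$ is optimal for $r<2$, or whether a weaker condition suffices for uniformly Lipschitzian mappings.
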